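# How fast can the dimension of distributed online least squares grow in closed loop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan and Liu proved that distributed recursive least squares with growing dimension $p_t$ has regret $O(p_t^2\log t)$, plus a truncation term, when the regressors are bounded. This paper studies the same algorithm inside a certainty-equivalence tracking controller, where boundedness cannot be assumed. Let $\psi(x)=(\log x)^2/\log\log x$.

We first consider the plant $y_{k+1}=u_k+w_{k+1}$ with independent Gaussian noise, fitted by an impulse response model on any strongly connected balanced network with self-loops. Suppose $p_t\to\infty$ by unit steps and $p_t=O(t^\alpha)$ with $\alpha<1/2$. We construct a bounded adapted reference for which, almost surely, the regret exceeds $\exp\{(\frac12-o(1))\psi(p_t)\}$ infinitely often.

We then show that, when the dimension changes are well separated, the regret is at most $\exp\{O(\psi(p_t\log t))\}$ times one plus the largest squared noise sample. This holds for minimum-phase plants of unknown finite order with known leading input coefficient. It extends to geometrically decaying coefficients on the event that the accumulated truncation error is $O(p_t\log t)$.

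Consequently, the schedule $p_t=\lfloor\exp(c\sqrt{\log t\log\log t})\rfloor$ gives stable and optimal tracking for all these finite-order plants when $c$ is small, and can destabilize the loop when $c>1$.

## 1. Introduction

Adaptive controllers must often work without a known bound on the order of the plant. A standard response is to fit a model whose dimension $p_t$ increases with time. Estimation with increasing lags goes back at least to Guo, Huang and Hannan [12], and has recently been developed for large regression models [7] and for networks [9].

Gan and Liu [8] combined the diffusion least squares method of [16] with a dimension-growth scheme inspired by [7]. Their algorithm pads the estimate with zeros whenever $p_t$ increases, so it never revisits old data. For bounded regressors they bound its regret by $O(p_t^2\log t)$ plus a truncation term. They propose logarithmic, polylogarithmic and polynomial schedules, the last being $p_t=\lfloor t^\alpha\rfloor$ with $\alpha<1/2$, and they name adaptive feedback control as an application. In feedback, however, each prediction error enters the later regressors. We ask how much of the regret bound survives there, and which schedules keep the loop stable.

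For fixed dimension, the least squares self-tuning regulator [2] is well understood. Guo and Chen [11] proved stability and optimality when the leading input coefficient is known. Guo [10] obtained logarithmic regret under identifiability conditions, and Liu [15] recently treated an unknown leading coefficient. These results do not track the dependence on the dimension.

Bursting under poor excitation is also a classical phenomenon [1]. Chen and Hazan [4] proved that controlling an unknown state-space system can cost exponentially much in its dimension. Boveiri and Mohajerin Esfahani [3] observed numerically that least squares transients worsen as zero parameters are added. To our knowledge, the size of least squares bursts as a function of the fitted order has not been determined.

The difficulty is that a large error makes later regressors unfamiliar to the estimator, which permits still larger errors. We show that the shift structure of the regressors slows this process. Roughly, each gain of a factor polynomial in $p$ takes about $\log p$ times as long as the previous one. The contributions are as follows, with $\psi(x)=(\log x)^2/\log\log x$.

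- **A lower bound (Theorem 4.6).** We use an impulse response model whose unknown coefficients all vanish, Gaussian noise, and a bounded adapted reference. For unbounded schedules with unit steps and $p_t=O(t^\alpha)$, $\alpha<1/2$, the regret reaches $\exp\{(\frac12-o(1))\psi(p_t)\}$ infinitely often. Hence boundedness cannot be removed from the regret theorem of [8], and each of its schedules $\lfloor t^\alpha\rfloor$ can make the loop unstable.

- **An upper bound (Theorem 4.7).** For minimum-phase plants with known leading coefficient and well separated dimension changes, the regret is at most $\exp\{O(\psi(p_t\log t))\}$ times a noise factor. Neither excitation nor bounded regressors are assumed. The bound holds almost surely for plants of unknown finite order. For infinite order with geometric decay, it is conditional on the truncation error.

- **The critical growth rate (Corollary 4.8).** For this class of finite-order plants, the guarantee of stability is lost when $\log p_t$ has order $\sqrt{\log t\log\log t}$. We determine this order but not its constant.

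Section 2 formulates the problem and Section 3 describes the controller. Section 4 contains the main results. Section 5 gives an example with a deterministic reference, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Matrices and power series

Vectors belong to $\ell^2$, and $\|\cdot\|$ is the Euclidean or operator norm. For a power series $F$, we write $F^{[j]}$ for the coefficient of $z^j$, $[F]_k$ for its truncation after degree $k$, and $\|F\|^2=\sum_j|F^{[j]}|^2$. The symbol $\oint$ denotes the average over the unit circle. The constant $K$ may change from line to line.

We use Young's inequality in the form
$$\|F_1F_2\|^2\le M\|F_1\|^2\|F_2\|^2\qquad(\deg F_1<M),\tag{2.1}$$
and the ridge regression identity
$$g^\top\Big(I+\sum_{j=1}^m g_jg_j^\top\Big)^{-1}g=\min_{c\in\mathbb R^m}\Big\{\|c\|^2+\Big\|g+\sum_{j=1}^mc_jg_j\Big\|^2\Big\}.\tag{2.2}$$

### 2.2. Communication topology

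There are $n\ge1$ agents. Throughout, the weight matrix $\mathcal A=[a_{ij}]$ is doubly stochastic and irreducible, with positive diagonal. By the Perron–Frobenius theorem, there are $\omega_*>0$ and $\mu\in(0,1)$ such that
$$\omega_*\le(\mathcal A^m)_{ii}\le1,\qquad|(\mathcal A^m)_{ii}-1/n|\le K\mu^m\qquad(m\ge1).\tag{2.3}$$

### 2.3. System model

Agent $i$ controls the scalar plant
$$y_{k+1,i}=u_{k,i}+\phi_{k,i}^\top\theta+w_{k+1,i},\qquad\phi_{k,i}=\operatorname{col}\{\zeta_{k-1,i},\zeta_{k-2,i},\dots\},\qquad k\ge1,\tag{2.4}$$
with $y_{k+1,i}=u_{k,i}=0$ for $k\le0$. In the *impulse response form*, $\zeta_{k,i}=u_{k,i}$. In the *ARX form*, $\zeta_{k,i}=\operatorname{col}\{y_{k+1,i},u_{k,i}\}$.

In either form, (2.4) reads $A(z)y_{k+1,i}=B(z)u_{k,i}+w_{k+1,i}$, where $z$ is the backward shift and $A(0)=B(0)=1$. It is the regression model of [8] with response $y_{k+1,i}-u_{k,i}$. The agents do not know $\theta$, and agent $i$ is to track a reference $y^*_{k+1,i}$.

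## 3. Distributed adaptive control algorithm

Let $\{p_k\}$ be a deterministic nondecreasing sequence of positive integers. Let $\varphi_{k,i}$ be $\phi_{k,i}$ with all entries after the first $p_k$ replaced by zero.

**Algorithm 1.** Initialize $V_{0,i}=I$ and $\hat\theta_{0,i}=0$.

*Step 1 (control).* Apply $u_{k,i}=y^*_{k+1,i}-\varphi_{k,i}^\top\hat\theta_{k-1,i}$.

*Step 2 (update and fusion).* Compute
$$V_{k,i}=\sum_ja_{ij}\big(V_{k-1,j}+\varphi_{k,j}\varphi_{k,j}^\top\big),$$
$$V_{k,i}\hat\theta_{k,i}=\sum_ja_{ij}\big(V_{k-1,j}\hat\theta_{k-1,j}+\varphi_{k,j}(y_{k+1,j}-u_{k,j})\big).$$

Step 2 is Algorithm 1 of [8] in information form: $V_{k,i}$ is the inverse covariance matrix used there, extended by an identity block. Define
$$e_{k,i}=\phi_{k,i}^\top\theta-\varphi_{k,i}^\top\hat\theta_{k-1,i}=y_{k+1,i}-y^*_{k+1,i}-w_{k+1,i},\qquad R_t=\sum_{i=1}^n\sum_{k=1}^te_{k,i}^2,$$
$$\epsilon_{k,i}=(\phi_{k,i}-\varphi_{k,i})^\top\theta,\qquad h_{k,i}=\varphi_{k,i}^\top V_{k-1,i}^{-1}\varphi_{k,i},\qquad d_t=1+\max_{i,\ k\le t}w_{k+1,i}^2.$$
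Thus $R_t$ is the accumulated regret of [8]. The loop is *optimal* if $R_t=o(t)$. It is *stable* if $\sum_i\sum_{k\le t}(y_{k+1,i}^2+u_{k,i}^2)=O(t)$.

## 4. The Main Results

### 4.1. Assumptions

**Assumption 4.1.** Each $\{w_{k,i},\mathcal F_k\}$ is a martingale difference sequence, with $\sup_k\mathbb E[|w_{k+1,i}|^\beta\mid\mathcal F_k]<\infty$ a.s. for some $\beta>2$. Each $y^*_{k+1,i}$ is $\mathcal F_k$-measurable, and $\sup_k|y^*_{k+1,i}|<\infty$ a.s.

**Assumption 4.2.** The entries of $\theta$ decay at least geometrically, and $B(z)\ne0$ for $|z|\le1$.

We use two standard martingale estimates (see [14, Lemma 2]). Under Assumption 4.1, for $\mathcal F_k$-measurable $g_k$, almost surely
$$\sum_{k\le t}g_kw_{k+1,i}=o\Big(\sum_{k\le t}g_k^2\Big)+O(1),\qquad\sum_{k\le t}g_kw_{k+1,i}^2=O\Big(1+\sum_{k\le t}g_k\Big),\tag{4.1}$$
the second provided $0\le g_k\le1$. The conditional Borel–Cantelli lemma also gives $d_t=O(t^\gamma)$ a.s. for every $\gamma>2/\beta$.

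Since $y=e+y^*+w$ and $u=B^{-1}(Ay-w)$, the assumptions give $\lambda\in(0,1)$ and a representation
$$\zeta_{k,i}=\sum_{j=1}^kf_{k-j}e_{j,i}+v_{k,i},\qquad\|f_j\|\le K\lambda^j,\qquad\|v_{k,i}\|^2\le Kd_k.\tag{4.2}$$
The same relations, with $\sum_{k\le t}w_{k+1,i}^2=O(t)$, show that optimality implies stability.

### 4.2. Key lemmas

The first lemma is the Lyapunov estimate of [16, 8]. We include a proof of the form we need.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, almost surely,*
$$\sum_{i,\,k\le t}\min\{1,e_{k,i}^2\}\le\sum_{i,\,k\le t}\Big[\log(1+h_{k,i})+\frac{e_{k,i}^2}{1+h_{k,i}}\Big]=O\Big(p_t\log(t+R_t)+\sum_{i,\,k\le t}\epsilon_{k,i}^2\Big).$$

*Proof.* The first inequality follows from $h/(1+h)\le\log(1+h)$. Since $\log\det$ is concave and the columns of $\mathcal A$ sum to one,
$$\sum_{i,\,k\le t}\log(1+h_{k,i})\le\sum_i\log\det V_{t,i}\le np_t\log\Big(1+\sum_{i,\,k\le t}\|\varphi_{k,i}\|^2\Big).$$
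By (4.2), the right side is $O(p_t\log(t+R_t))$.

Put $g_{k,i}=V_{k,i}(\theta-\hat\theta_{k,i})$ and $\mathcal V_k=\sum_ig_{k,i}^\top V_{k,i}^{-1}g_{k,i}\ge0$. Then
$$g_{k,i}=\sum_ja_{ij}\big[g_{k-1,j}-\varphi_{k,j}(w_{k+1,j}+\epsilon_{k,j})\big].$$
The map $(V,g)\mapsto g^\top V^{-1}g$ is jointly convex. Together with the matrix inversion formula this gives, with indices omitted,
$$\begin{aligned}\mathcal V_k-\mathcal V_{k-1}&\le\sum_i\Big[(w+\epsilon)^2-\frac{(e+w)^2}{1+h}\Big]\\&=\sum_i\Big[-\frac{e^2}{1+h}+\frac{h}{1+h}w^2+\epsilon^2+2\Big(\epsilon-\frac e{1+h}\Big)w\Big].\end{aligned}$$
Summing over $k$ and applying (4.1) proves the lemma. ∎

The remaining lemmas concern a real sequence $x_0,x_1,\dots$, with $X(z)=\sum_jx_jz^j$. Set $E_{-1}=D_{-1}=1$ and
$$E_k=1+\sum_{j=0}^kx_j^2,\qquad D_k=D_k(X)=\min_{C(0)=1}\big\{\|C\|^2+\|[CX]_k\|^2\big\}.$$
The minimum is over real polynomials, and for $k\ge0$ it is attained in degree at most $k$. Clearly $D_k$ is nondecreasing, $D_0=1+x_0^2$, and $D_k\le E_k$.

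Write $\mathbf x_k=\operatorname{col}\{x_k,\dots,x_0,0,\dots\}$ and $\mathbf x_{-1}=0$. Then (2.2) gives
$$D_k=1+\mathbf x_k^\top\Big(I+\sum_{j<k}\mathbf x_j\mathbf x_j^\top\Big)^{-1}\mathbf x_k.\tag{4.3}$$
Thus $1/D_k$ is the conversion factor of prewindowed least squares filtering [6].

**Lemma 4.2.** *For $N\ge1$ and $0<\rho\le1$,*
$$\prod_{j<N}D_j\le\Big(\rho^{-2N}+\sum_{j<N}\rho^{2j}x_j^2\Big)^N.$$

*Proof.* Let $T=(x_{i-j})$ and $T_\rho=(\rho^{i-j}x_{i-j})$, $0\le i,j<N$, be lower triangular Toeplitz matrices. By (4.3), the product equals $\det(I+TT^\top)$.

For row and column sets $\mathcal I,\mathcal J$ of equal size, passing to complements shows that $\sum_{\mathcal I}i-\sum_{\mathcal J}j\le N(N-|\mathcal I|)$. Hence, by the Cauchy–Binet formula,
$$\det(I+TT^\top)=\sum_{|\mathcal I|=|\mathcal J|}(\det T_{\mathcal I\mathcal J})^2\le\sum_{|\mathcal I|=|\mathcal J|}\rho^{-2N(N-|\mathcal I|)}\big(\det(T_\rho)_{\mathcal I\mathcal J}\big)^2.$$
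The last sum is $\det(\rho^{-2N}I+T_\rho T_\rho^\top)$, and Hadamard's inequality completes the proof. ∎

The next lemma says that, once $D_k$ is large, it responds to further growth of the signal only after a long delay. Its proof begins with the polynomial reversal familiar from the Levinson–Szegő recursion.

**Lemma 4.3.** *Let $0\le a<b\le c<M$ be integers. If $(E_c/E_b)^{3(c-a)/(b-a)}\le D_a$, then*
$$D_c\le8M^3E_b^3/D_a^2.$$

*Proof.* We may assume $X=[X]_c$. Put $D=D_a$ and $m=c-a$. Let $C_0$ attain $D_a$, let $B_0=[C_0X]_a$, and set
$$\pi_j=C_0^{[j]}+\sum_{l=j}^aB_0^{[l]}x_{l-j}\qquad(0\le j\le a).$$
Stationarity gives $\pi_1=\dots=\pi_a=0$. Hence $\pi_0=\sum_jC_0^{[j]}\pi_j=\|C_0\|^2+\|B_0\|^2=D$.

Define $W=z^aB_0(1/z)/D$ and $S=z^aC_0(1/z)/D$. The coefficient of $z^{a-j}$ in $WX+S$ is $\pi_j/D$. Therefore
$$WX+S=z^aG,\qquad G(0)=1,\qquad\|W\|^2+\|S\|^2=1/D$$
for a polynomial $G$. By the Cauchy–Schwarz inequality for $j\ge1$, and by $D\le E_a$ for $j=0$,
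$$(G^{[j]})^2\le E_{a+j}/D.\tag{4.4}$$

Let $Q(0)=1$ and $\deg Q\le m$. Put
$$F=[QG]_m,\qquad Y=z^{-a}(X-[X]_b),\qquad C=F-QWY.$$
Then $C(0)=1$ and
$$CX=F[X]_b+QSY+z^aY(F-QG).$$
The last term is divisible by $z^{c+1}$. By (2.1),
$$D_c\le\|C\|^2+\|F[X]_b+QSY\|^2\le2ME_b\|F\|^2+2M^2(E_c/D)\|Q\|^2.$$
Set $\kappa^2=DE_b/(ME_c)$. Minimizing over $Q$ yields
$$D_c\le2ME_b\,D_m(\kappa G)/\kappa^2.\tag{4.5}$$

Apply Lemma 4.2 to $\kappa[G]_m$ with $N=2m$. The first $m$ factors are at least $\kappa^2$, and the others are at least $D_m(\kappa G)$. Thus
$$\frac{D_m(\kappa G)}{\kappa^2}\le\Big(\frac{\rho^{-4m}}{\kappa^2}+\sum_{j=0}^m\rho^{2j}(G^{[j]})^2\Big)^2.$$
Choose $\rho^{2(b-a)}=E_b/E_c$. By (4.4), each of the at most $M$ summands is at most $E_b/D$. By the hypothesis,
$$\rho^{-4m}/\kappa^2=M(E_c/E_b)^{1+2m/(b-a)}/D\le M\le ME_b/D.$$
So $D_m(\kappa G)/\kappa^2\le(2ME_b/D)^2$, and (4.5) gives the claim. ∎

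**Lemma 4.4.** *Let $M$ be an integer exceeding an absolute constant, and let $0\le T<M$. If $E_k\le MD_{k-1}$ for $0\le k\le T$, then $\log E_T\le43\psi(M)$.*

*Proof.* Let $J=\lfloor\log D_T/(7\log M)\rfloor$. For $1\le j\le J$, let $t_j$ be the first $k$ with $D_k\ge M^{7j}$. Then
$$M^{7j}\le D_{t_j}\le E_{t_j}<M^{7j+1},$$
so the gaps $\Delta_j=t_{j+1}-t_j$ are positive.

Let $40\le j\le J-4$ and $(a,b,c)=(t_j,t_{j+1},t_{j+4})$. We have $8M^3E_b^3/D_a^2\le8M^{7j+27}<D_c$, so the hypothesis of Lemma 4.3 fails. Since $E_c/E_b\le M^{22}$, this means $66(c-a)>7j(b-a)$. Consequently
$$\max\{\Delta_{j+1},\Delta_{j+2},\Delta_{j+3}\}\ge\tfrac13(j/10-1)\Delta_j\ge(j/40)\Delta_j.$$

If $J\ge80$, start at $j=\lceil J/2\rceil$ and repeatedly move to a maximizing index. This can be done at least $J/6-2$ times, so $(J/80)^{J/6-2}\le M$. Hence $J\le(6+o(1))\log M/\log\log M$. Finally, $\log E_T\le(7J+8)\log M$. ∎

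The last lemma shows that Gaussian innovations force growth of the same order. It rests on the Jensen inequality step of Szegő's prediction theorem. The underlying fact, that polynomials of small Mahler measure occupy little volume, appears in exact form in [5].

**Lemma 4.5.** *For every $\eta>0$ there is $P_0$ such that the following holds for $P\ge P_0$. Suppose that, for $1\le k\le P$, the conditional law of $x_k$ given $x_0,\dots,x_{k-1}$ is Gaussian. Suppose also that its variance is at least $D_{k-1}/\log^3P$ whenever $\log E_{k-1}\le\psi(P)$. Then*
$$\mathbb P\big\{\log E_P\le(\tfrac12-\eta)\psi(P)\big\}\le\eta.$$

*Proof.* Write $\psi=\psi(P)$, $L=\lceil\sqrt\psi\rceil$ and $\mathcal E=\{\log E_P\le\psi\}$. Fix $N\ge L$ with $k=LN\le P$. Let $X=\sum_{j\le k}x_jz^j$ and $\rho=\exp(-\psi/k)$. Since $k\ge\psi$, we have $1-\rho\ge\psi/(2k)$.

**(1) A logarithmic mean.** Work on $\mathcal E$, and let $C$ attain $D_k$. For large $P$ we have $\rho^{2k}(k+1)E_k\le1$, so (2.1) gives
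$$\oint|C(\rho z)X(\rho z)|^2\le\|[CX]_k\|^2+\|C\|^2=D_k.$$
Put $\ell(z)=\log(1+|X(\rho z)|^2)$. Since $C(0)=1$, we have $\oint\log|C(\rho z)|\ge0$. Jensen's inequality then yields
$$\oint\ell\le\log\oint|C(\rho z)|^2\big(1+|X(\rho z)|^2\big)\le\log(2D_k)\le2\psi.$$

**(2) A finite family of filters.** The function $\ell$ is subharmonic. Hence, for $|z|=1$, $\ell(\rho z)$ is at most the Poisson integral of $\ell$ evaluated at $\rho z$. As a function of $z$, this integral has mean $\oint\ell$ and values in $[0,2\psi]$. The Poisson kernel has total variation at most $4/(1-\rho)$, so the integral has total variation at most $16k$.

Cut the circle into $N$ equal arcs. On each arc, let $g$ be the supremum of the Poisson integral, rounded up to an integer. Then
$$\oint g\le\log(2D_k)+16L+1,$$
and $g$ belongs to a deterministic family of at most $(3\psi)^N$ step functions.

For each member of this family, let $H_g$ be the outer function with $H_g(0)=1$ and boundary modulus $|H_g|^2=\exp(\oint g-g)$. On $\mathcal E$, some member satisfies
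$$\|H_g(z)X(\rho^2z)\|^2\le\exp\Big(\oint g\Big)\le\exp(16L+2)\,D_k.\tag{4.6}$$

**(3) A small-ball estimate.** Now fix a member $g$. For $N<j\le2N$, let $\chi_j$ be the real part of the $j$th coefficient of $H_g(z)X(\rho^2z)$. It equals $\rho^{2j}x_j$ plus a function of $x_0,\dots,x_{j-1}$. When $\log E_{j-1}\le\psi$, its conditional variance is therefore at least
$$\sigma^2=\exp(-8L)\,D_N/\log^3P.$$
In that case, bounding the Gaussian density by its maximum gives
$$\mathbb E\big[\exp(-\psi^4\chi_j^2/\sigma^2)\mid x_0,\dots,x_{j-1}\big]\le\psi^{-2}.$$
Iterated conditioning and Markov's inequality give
$$\mathbb P\Big(\mathcal E\cap\Big\{\sum_{N<j\le2N}\chi_j^2\le N\sigma^2/\psi^4\Big\}\Big)\le(3/\psi^2)^N.$$
The union of these events over the family has probability at most $(9/\psi)^N\le2^{-N}$. On the rest of $\mathcal E$, (4.6) implies, for large $P$,
$$\log D_{LN}\ge\log D_N+\log N-25L.\tag{4.7}$$

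**(4) Iteration.** Let $m=\lfloor\log P/\log L\rfloor$, and sum (4.7) over $N=L,L^2,\dots,L^{m-1}$. On $\mathcal E$, except with probability at most $2^{1-L}$,
$$\log E_P\ge\log D_P\ge\tfrac12m(m-1)\log L-25mL=(\tfrac12-o(1))\psi.$$
Here we used $\log L\sim\log\log P$ and $L=o(\log P)$. Outside $\mathcal E$ we have $\log E_P>\psi$. ∎

### 4.3. The lower bound

**Theorem 4.6.** *Consider the impulse response form with $\theta=0$ and independent $N(0,1)$ noises. Suppose that $p_t\to\infty$, that $p_{t+1}-p_t\le1$ for large $t$, and that $p_t=O(t^\alpha)$ for some $\alpha<1/2$. Then there are references satisfying Assumption 4.1, with $|y^*_{k+1,i}|\le1$, for which Algorithm 1 gives*
$$\limsup_{t\to\infty}\frac{\log R_t}{\psi(p_t)}\ge\frac12\qquad\text{a.s.}\tag{4.8}$$

*Proof.* Let $\xi_k$ be further independent $N(0,1)$ variables, and let $\mathcal F_k$ be generated by the $w_{j,i}$ and $\xi_j$ with $j\le k$. Give every agent $i\ge2$ the zero reference, so that its inputs and regressors vanish. For agent 1, omit the agent index and put $\omega_m=(\mathcal A^m)_{11}$. Then
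$$V_k=I+\sum_{j\le k}\omega_{k-j+1}\varphi_j\varphi_j^\top,\qquad V_k\hat\theta_k=\sum_{j\le k}\omega_{k-j+1}\varphi_jw_{j+1},\qquad u_k=y^*_{k+1}+e_k,\tag{4.9}$$
with $e_k=-\varphi_k^\top\hat\theta_{k-1}$.

Say that the loop is *at rest* at time $k$ if $\varphi_k=0$. Keep the reference zero until all later increments of $p_k$ are at most one. From then on, a loop at rest stays at rest under the zero reference.

We build the reference in rounds $r=10,11,\dots$. A round begins at rest at a stopping time $\tau$, and we condition on $\mathcal F_\tau$. It uses two $\mathcal F_\tau$-measurable parameters: first $\delta\in(0,1]$, and then a large time $\tau_1>\tau$. Constants $K$ may depend on $\mathcal F_\tau$ and $\delta$, but not on $\tau_1$. The restriction $|y^*|\le1$ is ignored in steps (1)–(3) and enforced in step (4).

**(1) Loading the estimate with noise.** Stay at rest until $\tau_1$, and set $y^*_{\tau_1+1}=\delta$. Let $P$ be the largest $j$ with $j\le p_{\tau_1+j}$. Since $j-p_{\tau_1+j}$ is nondecreasing and unbounded, $P$ exists and
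$$p_{\tau_1}\le P=p_{\tau_1+P+1}.$$
For $k=\tau_1+j$ with $1\le j\le P$, set $y^*_{k+1}=-e_k$. Then $u_k=0$, and $\varphi_k$ is $\delta$ times the $j$th unit vector. The loop is at rest again at time $\tau_1+P+1$.

If $j>p_\tau$, no earlier regressor has used coordinate $j$, so $e_{\tau_1+j}=0$. If $j\le p_\tau$, then $V_k\ge I$ gives
$$|e_{\tau_1+j}|\le\delta\Big(\sum_{l<\tau}\|\varphi_l\||w_{l+1}|+\sum_{l=1}^{p_\tau}|w_{\tau_1+l+1}|\Big).$$
The conditional law of this bound does not depend on $\tau_1$. Choose $\delta$ so that it is at most one with probability at least $0.9$.

**(2) Starting a burst.** Stay at rest until $k_0=\tau_1+2P+1$. For $k_0\le k\le k_0+P$, set $y^*_{k+1}=\xi_k/\log P$. Put $x_m=u_{k_0+m}$, so that $\varphi_{k_0+m}=\mathbf x_{m-1}$ for $0\le m\le P$. We work in the first $P$ coordinates.

Let $U_k=I+\sum_{j<k_0}\omega_{k-j+1}\varphi_j\varphi_j^\top$, and let $U$ be the same matrix with all weights replaced by $1/n$. Put
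$$\Omega_k=\operatorname{diag}(\omega_{k-\tau_1-j+1})_{j=1}^P,\qquad\mathbf w=(w_{\tau_1+j+1})_{j=1}^P.$$
The observations in step (1) contribute $\delta\Omega_k\mathbf w$ to $V_k\hat\theta_k$. By (2.3) and the pause before $k_0$,
$$\|U\|\le K,\qquad\|n\Omega_kU-U_k\|\le K\mu^P\qquad(k\ge k_0-1).\tag{4.10}$$

Let $Z$ be the standard Gaussian vector formed by $\mathbf w$ and the variables $w_{k_0+l+1},\xi_{k_0+l}$ for $0\le l\le P$. By (4.9), $x_m=\alpha_m+\mathcal L_m(Z)$, where the scalar $\alpha_m$ and the linear functional $\mathcal L_m$ are determined by $x_0,\dots,x_{m-1}$.

We use conditional Gaussianity, as in Bayesian analyses of adaptive control [13]. By induction on $m$, given $x_0,\dots,x_{m-1}$ the vector $Z$ is Gaussian, and its covariance is the orthogonal projection onto $\mathcal K_m=\bigcap_{l<m}\ker\mathcal L_l$. Hence $x_m$ is conditionally Gaussian, with variance at least
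$$\mathcal L_m(v)^2/\|v\|^2\qquad\text{for every nonzero }v\in\mathcal K_m.\tag{4.11}$$

**(3) The conditional variance.** Suppose $\log E_{m-1}\le\psi(P)$, and put $h=D_{m-1}-1$. If $h<4$, take $v$ in the direction of $\xi_{k_0+m}$. This gives variance at least $1/\log^2P$.

If $h\ge4$, let $g=(I+\sum_{l<m}\mathbf x_{l-1}\mathbf x_{l-1}^\top)^{-1}\mathbf x_{m-1}$. By (4.3),
$$h=\mathbf x_{m-1}^\top g=\|g\|^2+\sum_{l<m}(\mathbf x_{l-1}^\top g)^2.$$
Let the $\mathbf w$-component of $v$ be $nUg/\delta$, and let its $w_{k_0+l+1}$-component be $\mathbf x_{l-1}^\top g$ for $l<m$. With the regressors held fixed, the contribution of these components to $\hat\theta_k$, for $k_0-1\le k<k_0+m$, is
$$V_k^{-1}\big(n\Omega_kUg+(V_k-U_k)g\big)=g+V_k^{-1}(n\Omega_kU-U_k)g.$$
Their contribution to $\mathcal L_l(v)$, for $l\le m$, is therefore $-\mathbf x_{l-1}^\top g+\varepsilon_l$. By (4.10), for large $P$,
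$$\sum_{l\le m}\varepsilon_l^2\le K(P+1)\exp(\psi(P))\,\mu^{2P}h\le h.$$

Let the $\xi_{k_0+l}$-component of $v$ be $(\mathbf x_{l-1}^\top g-\varepsilon_l)\log P$ for $l<m$, and let all other components vanish. Then
$$v\in\mathcal K_m,\qquad|\mathcal L_m(v)|\ge h-\sqrt h\ge h/2,\qquad\|v\|^2\le Kh\log^2P.$$
In both cases, (4.11) is at least $D_{m-1}/\log^3P$ once $P$ is large. Thus Lemma 4.5 applies with $\eta=1/r$.

Let $t=k_0+P$, and note that $P\le p_t\le3P$. For large $P$, the references in step (2) lie in $[-1,1]$ with probability at least $0.9$, and on that event $E_P\le2R_t+2P+3$. We can therefore choose $\tau_1$ so that, with probability at least $0.7$, all prescribed references lie in $[-1,1]$ and
$$\log R_t\ge(\tfrac12-2/r)\,\psi(p_t).\tag{4.12}$$

**(4) Returning to rest.** Switch to the following rule after time $k_0+P$, or as soon as a prescribed reference would leave $[-1,1]$. Set $y^*_{k+1}=-e_k$ if $|e_k|\le1$, and $y^*_{k+1}=0$ otherwise. Start the next round when the loop is at rest. This defines an adapted reference bounded by one.

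Suppose that some return to rest never ends. Under this rule, $u_k\ne0$ only if $|e_k|>1$. For large $t$, every $p_t$ consecutive times in $[t/2,t]$ must contain such a $k$. Lemma 4.1 then gives $t/p_t=O(p_t\log(t+R_t))$. So $\log R_t$ is eventually at least a positive multiple of $t^{1-2\alpha}$, and (4.8) holds.

Otherwise there are infinitely many rounds. By the conditional Borel–Cantelli lemma, (4.12) holds in infinitely many of them almost surely on this event. Again (4.8) follows. ∎

**Remark 4.1.** The example has no truncation error. Yet, if also $p_t\ge\log t$, its regret is not bounded by any polynomial in $p_t\log t$. For $p_t=\lfloor t^\alpha\rfloor$ with $0<\alpha<1/2$, neither the regret nor the input energy is bounded by any polynomial in $t$. This does not contradict the regret theorem of [8], which assumes bounded regressors.

### 4.4. Regret analysis

**Theorem 4.7.** *Let Assumptions 4.1 and 4.2 hold, in either form of (2.4), and put $s_t=p_t\log t$. Suppose that, for all large $t$, the sequence $p_k$ takes at most two values on $t-s_t^5\le k\le t$. Then, almost surely on the event*
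$$\mathcal T=\Big\{\sum_{i,\,k\le t}\epsilon_{k,i}^2=O(s_t)\Big\},$$
*Algorithm 1 satisfies*
$$R_t=O\big(d_t\exp\{7000\,\psi(s_t)\}\big).$$
*If $\theta$ has finitely many nonzero entries and $p_t\to\infty$, then $\mathcal T$ has probability one.*

*Proof.* The last assertion holds because $\epsilon_{k,i}$ then vanishes for large $k$. Fix a path in $\mathcal T$ on which the preceding almost sure estimates hold, and let $t$ be large. Constants $K$ may depend on the path, but not on $t$.

Put $\Gamma=\Gamma_t=\lceil K_0p_t\log(t+R_t)\rceil$. Take the constant $K_0$ so large that $\Gamma$ bounds the middle sum in Lemma 4.1, that $\Gamma\ge2p_t$, and that $\lambda^\Gamma R_t\le1$. Then at most $\Gamma$ pairs $(k,i)$ with $k\le t$ have $|e_{k,i}|>1$, and
$$e_{k,i}^2\le\Gamma(1+h_{k,i})\quad(k\le t),\qquad R_t\le\Gamma\max\Big\{1,\max_{i,\,k\le t}e_{k,i}^2\Big\}.\tag{4.13}$$

**(1) A recent quiet block.** Fix an agent, omit its index, and set $e_k=0$ for $k\le0$. Among the $\Gamma+1$ consecutive blocks of length $\Gamma$ preceding $t$, one has $|e_k|\le1$ throughout. So there is $k_0\ge1$, with $t-\Gamma^2\le k_0\le t$, such that $|e_k|\le1$ on $[k_0-\Gamma,k_0)$.

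Split $[k_0,t]$ into maximal intervals on which $p_k$ is constant. For one such interval $[k_1,k_2]$, put
$$H=d_t+\sum_{k_0\le j<k_1}e_j^2,\qquad\zeta_k'=\sum_{j=k_1}^kf_{k-j}e_j,\qquad\zeta_k''=\zeta_k-\zeta_k'.$$
By (4.2),
$$\|\zeta_k''\|^2\le KH\qquad(k_1-p_t\le k\le t).\tag{4.14}$$
Indeed, $v_k$ and the errors in $[k_0,k_1)$ contribute at most $KH$, and the quiet block contributes at most $K$. Earlier errors have lag at least $\Gamma/2$, so they contribute at most $K\lambda^\Gamma R_t\le K$.

**(2) Growth on one interval.** Define $x_m=e_{k_1+m}/\sqrt{\Gamma^3H}$, and let $k=k_1+m\le k_2$. Unrolling Algorithm 1 and using (2.3) gives
$$V_{k-1}\ge\omega_*\Big(I+\sum_{j=k_1}^{k-1}\varphi_j\varphi_j^\top\Big).$$
The vectors $\varphi_{k_1},\dots,\varphi_k$ are truncated at the same coordinate. Hence, for $C(0)=1$ and $\deg C\le m$, (2.2) gives
$$\omega_*(1+h_k)\le\|C\|^2+\sum_{q=1}^{p_t}\Big\|\sum_{j=0}^mC^{[j]}\zeta_{k-q-j}\Big\|^2.$$

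Split $\zeta=\zeta'+\zeta''$. By (4.14), the part involving $\zeta''$ is at most $Kp_t(m+1)H\|C\|^2\le K\Gamma^3H\|C\|^2$. The inner sum involving $\zeta'$ is the coefficient of $z^{m-q}$ in $\sqrt{\Gamma^3H}\,(\sum_jf_jz^j)\,CX$. Since $\sum_j\|f_j\|<\infty$, this part is at most $K\Gamma^3H\|[CX]_{m-1}\|^2$. Minimizing over $C$ gives
$$1+h_k\le K\Gamma^3H\,D_{m-1}.$$

By (4.13), $x_m^2\le K\Gamma D_{m-1}$. As $m\le\Gamma^2$, it follows that $E_m\le\Gamma^4D_{m-1}$ for large $t$. Lemma 4.4, with $\psi(\Gamma^4)\le16\psi(\Gamma)$, now yields
$$H+\sum_{k=k_1}^{k_2}e_k^2\le H+\Gamma^3H\exp\{688\psi(\Gamma)\}\le H\exp\{690\psi(\Gamma)\}.$$

Let $\nu_t$ be the number of values of $p_k$ on $[t-\Gamma_t^2,t]$. Applying the last bound to successive intervals gives, for every agent and all large $t$,
$$e_{t,i}^2\le d_t\exp\{690\,\nu_t\,\psi(\Gamma_t)\}.\tag{4.15}$$

**(3) Closing the estimate.** First use only $\nu_t\le p_t$. The sequences $d_t$, $p_t$ and $\Gamma_t$ are nondecreasing, so (4.13) and (4.15) give
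$$\log(t+R_t)=O\big(\log t+p_t\psi(\Gamma_t)\big).$$
Since $\psi(x)=O(x^{1/10})$, we obtain $\Gamma_t=O(s_t+p_t^2\Gamma_t^{1/10})$, and hence $\Gamma_t=O(s_t^{20/9})$.

Therefore $\Gamma_t^2\le s_t^5$ and $\nu_t\le2$ for large $t$. Using (4.13) and (4.15) again,
$$R_t=O\big(\Gamma_td_t\exp\{1380\,\psi(\Gamma_t)\}\big).$$
Finally, $\psi(\Gamma_t)\le5\psi(s_t)$ for large $t$, and $\log\Gamma_t=o(\psi(s_t))$. ∎

**Corollary 4.8.** *Let $p_t=\lfloor\exp(c\sqrt{\log t\log\log t})\rfloor$ for large $t$.*

*(i) If $0<c<\sqrt{1-2/\beta}/120$, then under Assumptions 4.1 and 4.2 the loop is almost surely stable and optimal for every plant of finite order.*

*(ii) If $c>1$, then the loop constructed in Theorem 4.6 is almost surely unstable.*

*Proof.* The function inside the integer part is $t^{o(1)}$, and its derivative is $t^{-1+o(1)}$. So the schedule meets the conditions of both theorems. Moreover, $\psi(s_t)\sim\psi(p_t)\sim2c^2\log t$.

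In case (i), Theorem 4.7 gives $R_t\le t^{2/\beta+14000c^2+o(1)}=o(t)$. In case (ii), Theorem 4.6 gives $\limsup\log R_t/\log t\ge c^2>1$. Since $|u_{k,1}-e_{k,1}|\le1$ there, the input energy is not $O(t)$. ∎

**Remark 4.2.** The results separate the three kinds of schedule proposed in [8]. The logarithmic and polylogarithmic ones satisfy the hypothesis of Theorem 4.7 and give $R_t\le d_t\,t^{o(1)}$ on $\mathcal T$, hence stability and optimality there. The schedules $\lfloor t^\alpha\rfloor$ with $0<\alpha<1/2$ can all be destabilizing.

**Remark 4.3.** Suppose a schedule satisfies both theorems and $p_t\ge\log t$. Then $\psi(s_t)\le4\psi(p_t)$, and $d_t=O(\log t)$ for Gaussian noise. So the limit superior in (4.8) is also bounded above by an absolute constant, and $\psi(p_t)$ is the exact order of the exponent.

## 5. An Explicit Example

The reference in Theorem 4.6 uses feedback to repeat the burst and a dither to handle general networks. One burst at a single agent needs neither.

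**Proposition 5.1.** *Let $n=1$ and $p_k\equiv P$. Take the impulse response form with $\theta=0$ and independent $N(0,1)$ noise. Let $y^*_{k+1}=1$ for $k=1$ and $k=P+2$, and $y^*_{k+1}=0$ otherwise. Then, for every $\eta>0$,*
$$\lim_{P\to\infty}\mathbb P\big\{\log R_{2P+2}\ge(\tfrac12-\eta)\psi(P)\big\}=1.$$

*Proof.* The first pulse reaches each coordinate while the estimate there is still zero, so it causes no further input. At $k_0=P+2$ we therefore have $V_{k_0}=2I$ and $b:=\hat\theta_{k_0}\sim N(0,I/4)$.

Put $x_m=u_{k_0+m}$. Then $x_0=1$ and $E_P=2+R_{2P+2}$. For $1\le l\le P$, write $h_l$ for $h_{k_0+l}$. Coordinate $l$ of $\mathbf x_{l-1}$ equals one and has not been used since $k_0$, so $h_l\ge1/2$. By (4.3), also $1+h_l\ge D_{l-1}/2$.

Fix $m\ge1$. Let $\Phi$ have rows $\mathbf x_0^\top,\dots,\mathbf x_{m-1}^\top$, and let $w=(w_{k_0+l+1})_{l=1}^m$. The innovations form of recursive least squares reads
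$$(x_l)_{l=1}^m+w=N(w-\Phi b),\qquad N(I+\tfrac12\Phi\Phi^\top)N^\top=\operatorname{diag}(1+h_l),$$
where $N$ is unit lower triangular. By the conditioning argument for (4.11), $x_m$ is conditionally Gaussian. Its variance is the minimum, over $c\in\mathbb R^m$ with $c_m=1$, of
$$v=\|c'-c\|^2+\tfrac14\|\Phi^\top c'\|^2,\qquad c'=N^\top c.$$

Put $Q=\|c'\|^2+\frac12\|\Phi^\top c'\|^2=\sum_l(1+h_l)c_l^2$. Then $Q\ge\frac32\|c\|^2$ and $Q\ge D_{m-1}/2$. The triangle inequality gives
$$\sqrt Q\le\|c\|+\sqrt{2v}\le\sqrt{2Q/3}+\sqrt{2v}.$$
Thus $v\ge Q/60\ge D_{m-1}/120$, and Lemma 4.5 applies. ∎

## 6. Concluding Remarks

In closed loop, the regret of growing-dimension least squares can be quasi-polynomial in the dimension, with exponent of order $\log^2p_t/\log\log p_t$. For finite-order minimum-phase plants with known leading coefficient, this places the limit of safe growth, for regular schedules, at $\log p_t\asymp\sqrt{\log t\log\log t}$.

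Three questions remain open.

1. The critical constant in Corollary 4.8 is not determined, and we have not optimized the constant in Theorem 4.7.
2. The lower bound is proved for the impulse response form only. We do not know whether it holds when past outputs are also fitted.
3. For infinite-order plants, Theorem 4.7 is conditional on $\mathcal T$. If $p_t/\log t\to\infty$, geometric decay shows that $\mathcal T$ contains every path whose signals grow at most polynomially. We have not proved that it has probability one.

## References

[1] B. D. O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, *Automatica* 21 (1985), 247–258.

[2] K. J. Åström and B. Wittenmark, On self tuning regulators, *Automatica* 9 (1973), 185–199.

[3] M. Boveiri and P. Mohajerin Esfahani, Discrete-time adaptive control in high dimensions: near dimension-free performance via mirror descent, arXiv:2608.02256, 2026.

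[4] X. Chen and E. Hazan, Black-box control for linear dynamical systems, *Proc. COLT*, 2021.

[5] S.-J. Chern and J. D. Vaaler, The distribution of values of Mahler's measure, *J. Reine Angew. Math.* 540 (2001), 1–47.

[6] J. M. Cioffi and T. Kailath, Fast, recursive-least-squares transversal filters for adaptive filtering, *IEEE Trans. Acoust. Speech Signal Process.* 32 (1984), 304–337.

[7] R. Dai, F. Wang and L. Guo, Adaptive learning of large regression models, *Acta Automatica Sinica* 51 (2025), 2256–2268.

[8] D. Gan and Zhixin Liu, Distributed online learning with growing dimensions for stochastic large regression, arXiv:2610.39197, 2026.

[9] D. Gan, S. Xie, Zhixin Liu and X. Zhang, Distributed adaptive estimation for stochastic large regression models, arXiv:2604.25468, 2026.

[10] L. Guo, Convergence and logarithm laws of self-tuning regulators, *Automatica* 31 (1995), 435–450.

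[11] L. Guo and H.-F. Chen, The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, *IEEE Trans. Automat. Control* 36 (1991), 802–812.

[12] L. Guo, D. Huang and E. J. Hannan, On ARX(∞) approximation, *J. Multivariate Anal.* 32 (1990), 17–47.

[13] P. R. Kumar, Convergence of adaptive control schemes using least-squares parameter estimates, *IEEE Trans. Automat. Control* 35 (1990), 416–424.

[14] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* 10 (1982), 154–166.

[15] Zhaobo Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831, 2026.

[16] S. Xie, Y. Zhang and L. Guo, Convergence of a distributed least squares, *IEEE Trans. Automat. Control* 66 (2021), 4952–4959.
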